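\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title{A short proof of the differentiability theorem for excessive functions of one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite $\alpha$-excessive function, $\alpha>0$, of a regular one-dimensional diffusion, and an interior point at which the two fundamental solutions are differentiable with respect to an increasing continuous function $F$. Salminen and Ta showed that the excessive function has one-sided $F$-derivatives at this point, and that their difference is a non-negative multiple of the atom of the representing measure. We give a short proof starting from the definition of excessivity. The Martin kernel, normalized at the point of differentiation, runs monotonically from one fundamental solution to the other. This fact both produces the integral representation and allows us to differentiate it by bounded convergence.

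The jump formula at sticky points and the usual sufficient condition for smooth fit follow in a few lines. We also note that an atom fails to destroy differentiability in exactly one case, namely when both fundamental solutions have $F$-derivative zero.
\end{abstract}

\section{Introduction}

Let $X$ be a diffusion, in the sense of It\^o and McKean \cite{IM}, on an interval $I$ with end points $-\infty\le l<r\le\infty$. Killing is allowed, and all functions are set equal to zero at the cemetery state. For a fixed $\alpha\ge0$ write
\[
P_tf(x):=\E_x\big(e^{-\alpha t}f(X_t)\big).
\]
A measurable function $u:I\to[0,\infty]$ is \emph{$\alpha$-excessive} if, pointwise on $I$,
\begin{equation}\label{exc}
P_tu\le u\quad(t>0),\qquad \lim_{t\downarrow0}P_tu=u .
\end{equation}
Value functions of optimal stopping problems with continuous non-negative rewards are of this kind. Whether such a function touches the reward smoothly therefore depends on which corners an excessive function can have.

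Salminen \cite{S} related corners, measured in the scale function, to atoms of the representing measure. The main result of Salminen and Ta \cite[Theorem 3.1]{ST} does the same for derivatives with respect to any increasing continuous $F$, at points where the fundamental solutions are $F$-differentiable. Their proof rests on the Riesz representation for processes in duality \cite{BG} and on Martin boundary theory \cite{KW,S}. It splits the difference quotient into three terms and shows by a two-sided estimate that one of them is negligible. Similar estimates are used for one-sided stopping problems by Crocce and Mordecki \cite[Theorem 4.1]{CM}, and for diffusion spiders by Lempa, Mordecki and Salminen \cite[Theorem 2]{LMS}.

Another route is generalized concavity, see Dynkin \cite{D} and Dayanik and Karatzas \cite{DK}, and also Lamberton and Zervos \cite{LZ} for stochastic differential equations. There one extends \eqref{exc} to exit times, computes the two-sided exit transforms, and changes variables to obtain a concave function. The corners of that function must then still be identified with the atoms of the representing measure.

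The proof below needs no general representation theorem, no concavity and no remainder estimate. We put the reference point of the Martin kernel at the point of differentiation. The kernel is then a continuous monotone function on $[l,r]$ whose end values are the two fundamental solutions. Continuity gives the representation, monotonicity bounds the difference quotients, and bounded convergence finishes the proof.

The tools are classical. Approximation of excessive functions by potentials is found in \cite[Chapter II]{BG}, and passing to a weak limit of the normalized measures is Martin's idea \cite{M}. For the scale function, our formulas \eqref{right} and \eqref{left} are equivalent to Salminen's expressions \cite{S} for the representing measure, taken at the reference point. The derivative in \cite[Theorem 2]{LMS} is also computed at the reference point. Our contribution is the short derivation, together with a small correction to the statement in \cite{ST} (Remark \ref{degenerate}).

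Section 2 constructs the representation. Section 3 contains the theorem and its versions for $\alpha=0$ in the transient case and for sticky points. Section 4 deduces smooth fit.

\section{Riesz and Martin representations}

Put $\tau_y:=\inf\{t\ge 0:X_t=y\}$. As in \cite{ST}, we assume throughout that $X$ is regular, meaning that $\PP_x(\tau_y<\infty)>0$ for all $x,y\in I$. Let $S$, $m$ and $k$ be the scale function, the speed measure and the killing measure. Unless otherwise stated, $\alpha>0$, and we suppress it in the notation.

We use the following textbook facts, see \cite[Chapter 4]{IM} and \cite[Chapter II]{BS}. The fundamental solutions $\psi$ and $\varphi$ are positive and continuous on $I$, $\psi$ increases, $\varphi$ decreases, and
\begin{equation}\label{hit}
\E_x\big(e^{-\alpha\tau_y}\big)=
\begin{cases}\psi(x)/\psi(y),&x\le y,\\ \varphi(x)/\varphi(y),&x\ge y.\end{cases}
\end{equation}
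Their right and left $S$-derivatives, marked by $+$ and $-$, exist on $(l,r)$, and the Wronskian $w:=\psi^\pm\varphi-\psi\varphi^\pm$ is a positive constant, the same for both signs. With the Green function $G(x,y):=w^{-1}\psi(x\wedge y)\varphi(x\vee y)$ we have, for measurable $f\ge0$,
\begin{equation}\label{green}
Gf(x):=\int_0^\infty P_tf(x)\,dt=\int_I G(x,y)f(y)\,m(dy).
\end{equation}

Fix $z\in I$. Multiplying $\psi$ and $\varphi$ by positive constants does not change $G$, so we may assume
\[
\psi(z)=\varphi(z)=1 .
\]
The Martin kernel with reference point $z$ is $K(x,y):=G(x,y)/G(z,y)$.

\begin{lemma}\label{kernel}
For each $x\in I$, the function $K(x,\cdot)$ extends to a continuous monotone function on $[l,r]$ with
\[
K(x,y)=\varphi(x)\quad\text{if }y\le x\wedge z,\qquad
K(x,y)=\psi(x)\quad\text{if }y\ge x\vee z .
\]
In particular, $K(x,y)$ always lies between $\varphi(x)$ and $\psi(x)$.
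\end{lemma}

\begin{proof}
The two values are read off from the formula for $G$. In between, $K(x,y)$ equals $\varphi(x)\psi(y)/\varphi(y)$ if $z\le y\le x$, and $\psi(x)\varphi(y)/\psi(y)$ if $x\le y\le z$. Both expressions are continuous and monotone in $y$.
\end{proof}

\begin{proposition}\label{martin}
If $u$ is $\alpha$-excessive and $u(z)<\infty$, there is a measure $\nu$ on $[l,r]$ of total mass $u(z)$ such that
\begin{equation}\label{rep}
u(x)=\int_{[l,r]}K(x,y)\,\nu(dy),\qquad x\in I .
\end{equation}
\end{proposition}

\begin{proof}
Let $u_n:=u\wedge n$ and $f_n:=n(u_n-P_{1/n}u_n)$. Since $P_tu_n\le u_n$, we have $f_n\ge0$, and $P_tu_n$ is non-increasing in $t$. The time integral in \eqref{green} telescopes to
\[
Gf_n=n\int_0^{1/n}P_su_n\,ds,
\qquad\text{so}\qquad P_tu_n\le Gf_n\le u\quad\text{for }t\ge1/n .
\]
Letting $n\to\infty$ and then $t\downarrow0$ shows that $Gf_n\to u$ pointwise.

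Now $Gf_n(x)=\int K(x,y)\,\nu_n(dy)$, where $\nu_n(dy):=G(z,y)f_n(y)\,m(dy)$ has mass $Gf_n(z)\le u(z)$. As $[l,r]$ is compact in the extended real line, a subsequence of $(\nu_n)$ converges weakly to some $\nu$. Continuity of $K(x,\cdot)$ gives \eqref{rep}, and $x=z$ gives the mass.
\end{proof}

Since $K(x,\cdot)$ is bounded and $z\in I$ was arbitrary, an $\alpha$-excessive function is either finite everywhere or identically $+\infty$.

It remains to express \eqref{rep} in the language of the theorem. A function $h$ is \emph{$\alpha$-harmonic} if, for every compact $A\subset I$, with exit time $\tau_A$,
\begin{equation}\label{harm}
h(x)=\E_x\big(e^{-\alpha\tau_A}h(X_{\tau_A})\big),\qquad x\in A .
\end{equation}
The \emph{representing measure} $\sigma_u$ is the Radon measure on $I$ in the Riesz decomposition
\begin{equation}\label{riesz}
u(x)=\int_IG(x,y)\,\sigma_u(dy)+h(x),\qquad h\text{ $\alpha$-harmonic}.
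\end{equation}
Formula \eqref{rep} is this decomposition, with $\sigma_u(dy)=\nu(dy)/G(z,y)$ on $I$ and
\[
h=\nu(\{l\}\setminus I)\,\varphi+\nu(\{r\}\setminus I)\,\psi .
\]
Indeed, if $I$ contains a point $a<\min A$, then \eqref{hit} with $y=a$ and the strong Markov property at $\tau_A\le\tau_a$ give \eqref{harm} for $\varphi$. So $\varphi$ is harmonic when $l\notin I$, and likewise $\psi$ when $r\notin I$. The decomposition is well known to be unique, but our results do not depend on this, see Remark \ref{anydec}. Since $G(z,z)=1/w$, we have
\begin{equation}\label{atom}
\sigma_u(\{z\})=w\,\nu(\{z\}).
\end{equation}

\section{Differentiability}

From now on $z\in(l,r)$, and $F:I\to\R$ is continuous and strictly increasing. For a function $f$ and $x\ne z$ put
\[
Qf(x):=\frac{f(x)-f(z)}{F(x)-F(z)} .
\]
The right and left $F$-derivatives of $f$ at $z$ are $D^+f:=\lim_{x\downarrow z}Qf(x)$ and $D^-f:=\lim_{x\uparrow z}Qf(x)$, when these limits exist and are finite. If they agree, $f$ is \emph{$F$-differentiable at $z$}, and the common value is denoted by $Df$.

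\begin{thm}\label{main}
Let $\alpha>0$ and let $u$ be a finite $\alpha$-excessive function. Suppose that $\psi$ and $\varphi$ are $F$-differentiable at $z\in(l,r)$. Then $D^+u$ and $D^-u$ exist, and
\begin{equation}\label{jump}
D^-u-D^+u=\frac{\varphi(z)D\psi-\psi(z)D\varphi}{w}\;\sigma_u(\{z\})\;\ge\;0 .
\end{equation}
If $D\psi$ and $D\varphi$ are not both zero, then $u$ is $F$-differentiable at $z$ if and only if $\sigma_u(\{z\})=0$. If both are zero, then $Du=0$ whatever the value of $\sigma_u(\{z\})$.
\end{thm}

\begin{proof}
By \eqref{rep},
\[
Qu(x)=\int_{[l,r]}\frac{K(x,y)-1}{F(x)-F(z)}\,\nu(dy).
\]
By Lemma \ref{kernel}, the integrand lies between $Q\varphi(x)$ and $Q\psi(x)$, so it stays bounded, uniformly in $y$, as $x\to z$. For fixed $y$ and $x$ close to $z$, it equals $Q\varphi(x)$ if $y<z$ and $Q\psi(x)$ if $y>z$. For $y=z$ it equals $Q\varphi(x)$ if $x>z$ and $Q\psi(x)$ if $x<z$. Bounded convergence gives
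\begin{align}
D^+u&=\nu([l,z])\,D^+\varphi+\nu((z,r])\,D^+\psi,\label{right}\\
D^-u&=\nu([l,z))\,D^-\varphi+\nu([z,r])\,D^-\psi.\label{left}
\end{align}
Hence $D^-u-D^+u=\nu(\{z\})(D\psi-D\varphi)$, which is \eqref{jump} by \eqref{atom}. The remaining claims follow from $D\psi\ge0\ge D\varphi$ and \eqref{right}--\eqref{left}.
\end{proof}

Notice that \eqref{right} and \eqref{left} required only the one-sided derivatives of $\varphi$ and $\psi$.

\begin{remark}\label{degenerate}
Identity \eqref{jump} is the one obtained in \cite{ST}. There the equivalence with $\sigma_u(\{z\})=0$ is stated without excluding $D\psi=D\varphi=0$, but its ``only if'' part is false in that case. Take Brownian motion with $S(x)=x$, $\alpha=1/2$, $z=0$, and let $F$ be the real cube root. Then $\psi(x)=e^x$, $\varphi(x)=e^{-x}$ and the excessive function $u(x)=G(x,0)=\frac12e^{-|x|}$ all have $F$-derivative zero at $0$, although $\sigma_u(\{0\})=1$.

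The exception has a simple meaning. As $x\to z$, the quotient $(\psi(x)-\varphi(x))/(S(x)-S(z))$ tends to $w>0$. Under the hypothesis of the theorem, $DS$ therefore exists and is the coefficient of $\sigma_u(\{z\})$ in \eqref{jump}. So the exceptional case is $DS=0$, and it never occurs for $F=S$.
\end{remark}

\begin{remark}\label{anydec}
The proof applies to any decomposition \eqref{riesz}, not only to the one constructed above. Take $A=[a,b]$ with $l<a<z<b<r$. A solution of \eqref{harm} on $A$ is determined by its values at $a$ and $b$, and $\varphi,\psi$ are two linearly independent solutions. Hence $h=c_1\varphi+c_2\psi$ on $A$. So \eqref{rep} holds on $A$ for the finite signed measure
\[
\nu(dy)=G(z,y)\,\sigma_u(dy)+c_1\delta_l(dy)+c_2\delta_r(dy).
\]
This measure satisfies \eqref{atom}, and bounded convergence applies as before.
\end{remark}

We turn to $\alpha=0$. If $X$ is transient, the facts quoted at the start of Section 2 remain true, with $e^{-\alpha\tau}$ read as $\mathbf 1_{\{\tau<\infty\}}$ and with $\psi$, $\varphi$ only weakly monotone. If also $k=0$, these two functions are affine in $S$, see \cite[Chapter II]{BS}. The next result contains \cite[Corollary 3.3]{ST}, subject to the same exception as above.

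\begin{corollary}\label{zero}
If $X$ is transient, Theorem \ref{main} also holds for $\alpha=0$. In particular, if moreover $k=0$ and $S$ is differentiable at $z$, then every finite $0$-excessive function $u$ has ordinary one-sided derivatives at $z$, and the left one exceeds the right one by $S'(z)\,\sigma_u(\{z\})$.
\end{corollary}

\begin{proof}
We used $\alpha>0$ only to telescope the integral defining $Gf_n$. Let $J\subset(l,r)$ be a non-degenerate compact interval and $p:=G\mathbf 1_J$. Then $0<p<\infty$, and $P_tp=\int_t^\infty P_s\mathbf 1_J\,ds$ decreases from $p$ to $0$. Take $u_n:=u\wedge np$ in the proof of Proposition \ref{martin}. Again $P_tu_n\le u_n\uparrow u$, and
\[
\int_0^TP_sf_n\,ds=n\int_0^{1/n}P_su_n\,ds-n\int_T^{T+1/n}P_su_n\,ds .
\]
The last term is at most $nP_Tp$, which vanishes as $T\to\infty$. The rest is unchanged. For the second claim take $F(x)=x$ and use Remark \ref{degenerate}.
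\end{proof}

At an atom of $m$ or $k$ the fundamental solutions have corners themselves. Their defining equation $df^+=f\,(\alpha\,dm+dk)$, see \cite[Chapter II]{BS}, gives
\begin{equation}\label{corner}
\varphi^+(z)-\varphi^-(z)=\psi^+(z)-\psi^-(z)=\kappa:=\alpha\,m(\{z\})+k(\{z\}).
\end{equation}
When $k(\{z\})=0$, the following is \cite[Theorem 3.4]{ST}.

\begin{thm}\label{mass}
Let $\alpha>0$. Every finite $\alpha$-excessive function $u$ has one-sided $S$-derivatives at every $z\in(l,r)$, and
\[
u^-(z)-u^+(z)=\sigma_u(\{z\})-\big(\alpha\,m(\{z\})+k(\{z\})\big)\,u(z).
\]
\end{thm}

\begin{proof}
Take $F=S$, insert \eqref{corner} in \eqref{left}, and subtract \eqref{right}. This gives
\[
u^-(z)-u^+(z)=\nu(\{z\})\big(\psi^+(z)-\varphi^+(z)\big)-\kappa\,\nu([l,r]).
\]
The first term is $w\,\nu(\{z\})=\sigma_u(\{z\})$, and $\nu([l,r])=u(z)$.
\end{proof}

\section{Application to optimal stopping}

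Let $g\ge0$ be continuous on $I$, and let
\[
V(x):=\sup_\tau\E_x\big(e^{-\alpha\tau}g(X_\tau)\big),
\]
the supremum being over all stopping times. By Dynkin's characterization, $V$ is an $\alpha$-excessive majorant of $g$, see \cite{Sh}. The next result is due to Salminen \cite{S} for $F=S$, to Peskir \cite{P} and Samee \cite{Sa} for ordinary derivatives, and to Salminen and Ta \cite[Theorem 4.1]{ST} for general $F$ at boundary points of the stopping region. We deduce it from Theorem \ref{main} as they do.

\begin{thm}\label{smooth}
Let $\alpha>0$, or let $\alpha=0$ and $X$ be transient. Suppose that $V(z)=g(z)$ at some $z\in(l,r)$, and that $g$, $\psi$ and $\varphi$ are $F$-differentiable at $z$. Then $V$ is $F$-differentiable at $z$, and $DV=Dg$.
\end{thm}

\begin{proof}
Since $V(z)<\infty$, the function $V$ is finite. By Theorem \ref{main} or Corollary \ref{zero}, its one-sided derivatives exist and satisfy $D^+V\le D^-V$. As $V-g$ has a minimum at $z$, we also have $D^-V\le Dg\le D^+V$.
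\end{proof}

\begin{example}
Let $X$ be Brownian motion sticky at $0$, with $S(x)=x$, $k=0$ and $m(dx)=2\,dx+2c\,\delta_0(dx)$, $c>0$. Suppose that $\alpha>0$, that $V(0)=g(0)$, and that $g$ is differentiable at $0$. Then $V^-(0)\le g'(0)\le V^+(0)$, and Theorem \ref{mass} gives
\[
0\le V^+(0)-V^-(0)=2\alpha c\,g(0)-\sigma_V(\{0\}).
\]
Thus $\sigma_V(\{0\})\le2\alpha c\,g(0)$, with equality exactly when the fit at $0$ is smooth. For $g(x)=(1+x)^+$, both equality and strict inequality occur as $\alpha$ varies, see \cite{CM} and \cite[Section 4.2]{ST}.
\end{example}

\begin{thebibliography}{99}

\bibitem{BG} R.~M. Blumenthal and R.~K. Getoor, \emph{Markov Processes and Potential Theory}, Academic Press, 1968.

\bibitem{BS} A.~N. Borodin and P. Salminen, \emph{Handbook of Brownian Motion -- Facts and Formulae}, 2nd ed., Birkh\"auser, 2002.

\bibitem{CM} F. Crocce and E. Mordecki, Explicit solutions in one-sided optimal stopping problems for one-dimensional diffusions, arXiv:1302.0712.

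\bibitem{DK} S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, \emph{Stochastic Process. Appl.} 107 (2003), 173--212.

\bibitem{D} E.~B. Dynkin, \emph{Markov Processes}, Vol.~II, Springer, 1965.

\bibitem{IM} K. It\^o and H.~P. McKean, \emph{Diffusion Processes and Their Sample Paths}, Springer, 1974.

\bibitem{KW} H. Kunita and T. Watanabe, Markov processes and Martin boundaries, Part I, \emph{Illinois J. Math.} 9 (1965), 485--526.

\bibitem{LZ} D. Lamberton and M. Zervos, On the optimal stopping of a one-dimensional diffusion, \emph{Electron. J. Probab.} 18 (2013), no.~34, 1--49.

\bibitem{LMS} J. Lempa, E. Mordecki and P. Salminen, Diffusion spiders: Green kernel, excessive functions and optimal stopping, arXiv:2209.11491.

\bibitem{M} R.~S. Martin, Minimal positive harmonic functions, \emph{Trans. Amer. Math. Soc.} 49 (1941), 137--172.

\bibitem{P} G. Peskir, Principle of smooth fit and diffusions with angles, \emph{Stochastics} 79 (2007), 293--302.

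\bibitem{S} P. Salminen, Optimal stopping of one-dimensional diffusions, \emph{Math. Nachr.} 124 (1985), 85--101.

\bibitem{ST} P. Salminen and B.~Q. Ta, Differentiability of excessive functions of one-dimensional diffusions and the principle of smooth fit, \emph{Banach Center Publ.} 104 (2015), 181--199. Statements and numbering are quoted from arXiv:1310.1901.

\bibitem{Sa} F. Samee, On the principle of smooth fit for killed diffusions, \emph{Electron. Commun. Probab.} 15 (2010), 89--98.

\bibitem{Sh} A.~N. Shiryayev, \emph{Optimal Stopping Rules}, Springer, 1978.

\end{thebibliography}
\end{document}
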